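# Finite is enough, up to four distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Do the values of a divergence on bounded likelihood ratios determine its values on unbounded ones? When all likelihood ratios are bounded, a comparison of several distributions that respects data processing and adds over independent products is known to be a mixture of multivariate Rényi divergences. Without boundedness the formula can fail. This paper determines when finiteness can replace boundedness, for mutually absolutely continuous distributions. Take any class of tuples defined by the finiteness of countably many Rényi mixtures. If at most four distributions are compared, every finite divergence on the class is given by the mixture formula. For five or more distributions this is false, even for a divergence that stays within an arbitrarily small relative error of its mixture. For every number of distributions, the largest possible error equals a convex-geometric quantity attached to the range of the log-likelihood ratios. This quantity vanishes on the usual classes, including the class of all tuples and the class with finite relative entropies, and the finite divergences on those classes are listed completely.

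## 1 Introduction

Most statistical models have unbounded likelihood ratios. Gaussian distributions with different means have them, and so do Poisson distributions with different rates. The axiomatic description of divergences leaves these models out.

The axioms are monotonicity under data processing and additivity on independent products. On $W$-tuples with bounded likelihood ratios, they force a divergence $D$ to be a positive integral of four kinds of atoms: simplex atoms, cone atoms, tropical atoms and pairwise relative entropies. This is the main theorem of Balsubramani [1], and it was also obtained by Haapasalo [2, 3]. The integral makes sense on unbounded tuples too, where it defines a functional $D^\circ$. The question is whether $D=D^\circ$ there.

Some hypothesis is needed, since a nonzero divergence can vanish on every bounded tuple [1, Proposition 12.1]. One condition is plainly necessary: $D$ must be finite wherever $D^\circ$ is.

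For $W\le4$ this condition is sufficient, with no continuity assumption (Corollary 4.2). More generally, the representation holds for every finite divergence on any class cut out by the finiteness of countably many mixtures (Theorem 4.1). For every $W\ge5$ both statements fail (Theorem 4.3).

The obstruction can be computed for all $W$. It involves only the tropical atoms. It measures how far the range of the log-likelihood vector is from being covered by a compact set plus a set that is small on average. Theorem 4.4 shows that this *tropical defect* is exactly the largest possible value of $D-D^\circ$. The threshold arises because log-likelihood ratios live in dimension $W-1$, and a convex cone of dimension at most three has only countably many faces of dimension two or more.

The defect also vanishes, for every $W$, under permutation symmetry and when the tropical weights have no singular continuous part. One consequence is that the simplex-only form of [1, Conjecture 2.1], which is false on bounded tuples, is true for divergences that are finite on all tuples (Corollary 6.1).

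## 2 Setup and moment classes

### 2.1 Notation

Fix $W\ge2$. A *tuple* $\pi=(\pi_1,\dots,\pi_W)$ consists of mutually absolutely continuous probability measures on a standard Borel space $\mathcal X$. Its vector of densities, against a reference measure $\nu$ with the same null sets, is $p(x)\in(0,\infty)^W$, and $\pi(A)$ is the vector of masses of $A$. Arithmetic, maxima and inequalities between vectors are coordinatewise, and $\mathbf 1=(1,\dots,1)$.

A tuple is *bounded* if all the ratios $p_k/p_\ell$ are essentially bounded. Write $\pi\succeq\pi'$ if a single Markov kernel maps each $\pi_k$ to $\pi'_k$.

Let $\mathcal C$ be a class that contains the bounded tuples and is closed under products and kernels. A *divergence* on $\mathcal C$ is a map $D:\mathcal C\to[0,\infty]$ that is finite on bounded tuples and satisfies
$$\pi\succeq\pi'\ \Rightarrow\ D(\pi)\ge D(\pi'),\qquad D(\pi\otimes\pi')=D(\pi)+D(\pi').$$
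It is *finite* if it never takes the value $\infty$. It is *symmetric* if permuting the components leaves it unchanged.

### 2.2 The atoms

Among the vectors $\alpha\in\mathbb R^W$ with $\sum_k\alpha_k=1$, let $\mathcal A_+$ be the nonnegative ones and $\mathcal A_-$ those with exactly one positive coordinate. Put $E=\{e_1,\dots,e_W\}$, $U=(\mathcal A_+\cup\mathcal A_-)\setminus E$ and $\alpha_\star=\max_k\alpha_k$. The simplex and cone atoms are
$$D_\alpha(\pi)=\frac{\log H_\alpha(\pi)}{\alpha_\star-1},\qquad H_\alpha(\pi)=\int\prod_kp_k^{\alpha_k}\,d\nu,\qquad\alpha\in U.$$

Let $V=\{\beta\in\mathbb R^W:\sum_k\beta_k=0\}$. The normalized tropical directions form the union $\mathcal B$ of the $(W-2)$-dimensional simplices
$$\mathcal B_k=\{\beta\in V:\beta_k=1,\ \beta_\ell\le0\text{ for }\ell\ne k\}.$$
Define
$$h_\pi(\beta)=\max\{0,\ \operatorname{ess\,sup}_x\langle\beta,\log p(x)\rangle\}\quad(\beta\in V),\qquad\Gamma_\pi=\{\beta\in V:h_\pi(\beta)<\infty\}.$$
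The set $\Gamma_\pi$ is a convex cone, and it equals $V$ exactly when $\pi$ is bounded. For $\beta\in\mathcal B$ the essential supremum is nonnegative, and $h_\pi(\beta)$ is the tropical atom. The remaining atoms are the relative entropies $D_1(\pi_k\|\pi_\ell)$.

Write $\Phi_\xi$ for the atom with index $\xi\in U\sqcup\mathcal B\sqcup\{(k,\ell):k\ne\ell\}$. Each atom is a divergence on the class of all tuples [1, Lemma 5.1]. Every $\alpha\in U$ has the form $e_k+t\beta$ with $\beta\in\mathcal B_k$ and $t=\alpha_\star-1$, and then
$$D_\alpha(\pi)=t^{-1}\log\mathbb E_{\pi_k}e^{t\langle\beta,\log p\rangle}.\tag{1}$$
In particular, no atom of a bounded tuple exceeds its largest log-likelihood ratio.

### 2.3 Mixtures and moment classes

A *mixture* is a divergence $G=\int\Phi_\xi\,dm_G(\xi)$, where $m_G$ is a finite Borel measure. Its *tropical measure* $\tau_G$ is the restriction of $m_G$ to $\mathcal B$. The *moment class* of mixtures $G_1,G_2,\dots$ is
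$$\mathcal C(G_1,G_2,\dots)=\{\pi:G_j(\pi)<\infty\text{ for all }j\}.$$
It contains the bounded tuples and is closed under products and kernels.

The smallest moment class is the class of bounded tuples, obtained from $\sum_{k\ne\ell}h_\pi(e_k-e_\ell)$. The largest is the class of all tuples. Conditions such as finite relative entropies, finite $\chi^2$-divergences, or boundedness of only some likelihood ratios give classes in between.

## 3 Background: the representation on bounded tuples

**Theorem 3.1** ([1, Theorem 6.1 and Proposition 6.4]; existence also in [2] and [3, Theorem 12]). *For every divergence $D$ on the bounded tuples there is a unique finite Borel measure $m$ such that $D(\pi)=\int\Phi_\xi(\pi)\,dm(\xi)$ for all bounded $\pi$.*

For a divergence $D$ on any class, let $D^\circ$ be this mixture, now evaluated on all tuples. One inequality between the two is automatic. Put
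$$A_n=\{x:p_k(x)\le e^np_\ell(x)\text{ for all }k,\ell\},$$
and let $\pi^{(n)}$ be the bounded tuple obtained from $\pi$ by collapsing $A_n^c$ to a point.

**Lemma 3.2** (The mixture is a lower bound). *For every $\pi$ in the domain of $D$, one has $D^\circ(\pi)=\lim_nD(\pi^{(n)})\le D(\pi)$.*

The proof is in Appendix A.

## 4 The representation theorem

### 4.1 Statement

A measure on $\mathcal B$ has *no singular continuous part* if it is the sum of a discrete measure and a measure with a Lebesgue density on the simplices $\mathcal B_k$. The zero measure is included.

**Theorem 4.1** (Representation without boundedness). *Let $\mathcal C=\mathcal C(G_1,G_2,\dots)$, and assume one of the following:*

1. *$W\le4$;*
2. *no $\tau_{G_j}$ has a singular continuous part;*
3. *every $\tau_{G_j}$ is invariant under permutations of the coordinates.*

*Then for every finite divergence $D$ on $\mathcal C$ there are unique finite measures $m^D$, $m^T$ and coefficients $c_{k\ell}\ge0$ such that, for all $\pi\in\mathcal C$,*
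$$D(\pi)=\int_UD_\alpha(\pi)\,dm^D(\alpha)+\int_{\mathcal B}h_\pi(\beta)\,dm^T(\beta)+\sum_{k\ne\ell}c_{k\ell}D_1(\pi_k\|\pi_\ell).$$

The finite divergences on $\mathcal C$ are therefore exactly the mixtures that are finite on $\mathcal C$. Theorem 3.1 is the case of the smallest moment class.

**Corollary 4.2** (Finiteness criterion). *Let $D$ be a divergence on the class of all tuples. Suppose that $W\le4$, or that $D$ is symmetric, or that $\tau_{D^\circ}$ has no singular continuous part. Then $D=D^\circ$ on all tuples if and only if $D$ is finite wherever $D^\circ$ is.*

The bound on $W$ cannot be improved in either statement.

**Theorem 4.3** (Failure from five distributions on). *Let $W\ge5$ and $\varepsilon>0$. There is a divergence $D$ on all tuples with $D^\circ\le D\le(1+\varepsilon)D^\circ$, and a tuple $\pi$ on a countable set with $D^\circ(\pi)<D(\pi)<\infty$.*

### 4.2 The tropical defect and the exact error

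A *gauge* is a lower semicontinuous sublinear function $g:V\to[0,\infty]$ with $g(0)=0$. Equivalently, it is the support function of a closed convex subset of $V$ containing $0$. The gauge is finite exactly when that set is compact. The function $h_\pi$ is a gauge.

For a finite measure $\tau$ on $\mathcal B$, the *tropical defect* of $\pi$ is
$$\delta_\tau(\pi)=\inf\Big\{\int g\,d\tau:\ f,g\text{ gauges},\ f\text{ finite},\ f\le h_\pi\le f+g\text{ on }\mathcal B\Big\}.\tag{2}$$
It depends on $\pi$ only through the essential range of the log-likelihood ratios. Taking $f=0$ gives $\delta_\tau(\pi)\le\int h_\pi\,d\tau$. Scaling $f$ and $g$ gives $\delta_\tau(\pi^{\otimes n})\le n\delta_\tau(\pi)$.

**Theorem 4.4** (The exact error, for every $W$).

*(a) If $G$ is a mixture and $G(\pi)<\infty$, then*
$$\max\{D(\pi)-D^\circ(\pi):\ D\text{ a divergence on }\mathcal C(G),\ D\le G\}=\delta_{\tau_G}(\pi).$$

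*(b) Let $\pi\in\mathcal C=\mathcal C(G_1,G_2,\dots)$ and $\tau_j=\tau_{G_1}+\dots+\tau_{G_j}$. Then $D(\pi)=D^\circ(\pi)$ for every finite divergence $D$ on $\mathcal C$ if and only if $\delta_{\tau_j}(\pi)=0$ for all $j$.*

The main step is an exact simulation of $\pi$ from two independent tuples. One is bounded and costs about as much as $\pi$. The other carries the tails and costs about as much as the defect. Put $c_W=1+\log W$.

**Proposition 4.5** (Factorization). *Let $F$ and $G$ be mixtures that are finite at $\pi$, and let $\varepsilon>0$. There are a bounded tuple $\gamma$ and a tuple $\sigma$ with $\gamma\otimes\sigma\succeq\pi$ and*
$$F(\gamma)\le F(\pi)+c_W\tau_F(\mathcal B)+\varepsilon,\qquad G(\sigma)\le\delta_{\tau_G}(\pi)+\varepsilon.$$
*Moreover, $\sigma$ belongs to every moment class that contains $\pi$.*

The loss $c_W\tau_F(\mathcal B)$ does not depend on $\pi$, so passing to tensor powers removes it.

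### 4.3 Vanishing of the defect

For $q\in\Gamma_\pi$ let
$$\Lambda(q)=\{v\in V:q\pm tv\in\Gamma_\pi\text{ for some }t>0\}.$$
This subspace is the span of the smallest face of $\Gamma_\pi$ containing $q$.

**Proposition 4.6** (Vanishing defect). *Suppose $\int h_\pi\,d\tau<\infty$. Then $\delta_\tau(\pi)=0$ under any one of these conditions:*

*(a) only countably many distinct subspaces $\Lambda(q)$ have dimension at least two, which always holds for $W\le4$;*

*(b) $\tau$ has no singular continuous part;*

*(c) $\tau$ is invariant under permutations.*

By (a) and Theorem 4.4, the representation holds for every $W$ and every moment class at tuples with polyhedral $\Gamma_\pi$. Gaussian location tuples are an example, since their cone is a subspace.

Theorem 4.3 is proved in the next section. The other results of this section are proved in Appendix B.

## 5 A worked example: five distributions

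Let $W\ge5$. The simplex $\mathcal B_1$ has dimension at least three, so there is an affine injection $\Theta:\mathbb R^3\to\{\beta\in V:\beta_1=1\}$ mapping $[-1,1]^3$ into $\mathcal B_1$.

Let $\omega=(\omega_i)_{i\ge1}$ be independent fair signs, and put $\kappa=1/20$. For $z\in\{-1,0,1\}$ set
$$s=\sum_i\omega_i\kappa^i,\qquad r=\sum_i\omega_i\kappa^{2i},\qquad\beta^z(\omega)=\Theta(s,\ s^2+zr,\ z).$$
The points $\beta^{\pm1}(\omega)$ are the endpoints of a Cantor family of segments, with midpoints $\beta^0(\omega)$.

Let $\omega^{n,\pm}$ be $\omega$ with its $n$-th sign set to $\pm1$. Joining opposite endpoints of two nearby segments gives a new midpoint
$$\mu_n(\omega)=\tfrac12\beta^{1}(\omega^{n,-})+\tfrac12\beta^{-1}(\omega^{n,+}).$$
These points converge to $\beta^0(\omega)$ uniformly in $\omega$. An unbounded tuple can nevertheless separate them from their limits.

**Lemma 5.1** (A separating tuple). *There is a tuple $\pi$ on a countable set such that, for all $\omega$ and $n$,*
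$$h_\pi(\beta^{\pm1}(\omega))\le\tfrac98,\qquad h_\pi(\beta^0(\omega))\le\tfrac18,\qquad h_\pi(\mu_n(\omega))\ge\tfrac78.$$

The computation is in Appendix C.

*Proof of Theorem 4.3.* Consider the mixtures
$$G(\sigma)=\mathbb E\big[h_\sigma(\beta^1)+h_\sigma(\beta^{-1})\big],\qquad T_0(\sigma)=\mathbb E\,h_\sigma(\beta^0),\qquad T_n(\sigma)=\mathbb E\,h_\sigma(\mu_n).$$
The laws of $\omega^{n,\pm}$ are at most twice the law of $\omega$. Since $h_\sigma$ is convex and nonnegative, $T_n\le G$ for all $n\ge1$.

Let $T=\lim_{\mathcal U}T_n$, where $\mathcal U$ is a free ultrafilter and the limit is taken in $[0,\infty]$. Both axioms pass to the limit, so $T$ is a divergence, and $T\le G$. If $\sigma$ is bounded then $h_\sigma$ is continuous, so $T(\sigma)=T_0(\sigma)$.

Put $D=G/\varepsilon+T$. Then $D^\circ=G/\varepsilon+T_0$, and with Lemma 3.2,
$$D^\circ\le D\le(1+\varepsilon)G/\varepsilon\le(1+\varepsilon)D^\circ.$$
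The tuple of Lemma 5.1 has $G(\pi)\le9/4$ and $D(\pi)-D^\circ(\pi)=T(\pi)-T_0(\pi)\ge3/4$. ∎

## 6 Three classes of unbounded tuples

Write $\mathsf C_\alpha=-\log H_\alpha$ for the coincidence divergence.

**Corollary 6.1** (Explicit classifications). *For every $W\ge2$:*

1. *The finite divergences on the class of all tuples are exactly the integrals $\int_{\mathcal A_+\setminus E}\mathsf C_\alpha\,d\mu(\alpha)$ with $\mu$ a finite measure.*
2. *The finite divergences on the tuples with finite pairwise relative entropies are exactly the mixtures of simplex atoms and relative entropies.*
3. *The finite divergences on the tuples with $H_\alpha<\infty$ for all $\alpha\in U$ are exactly the mixtures with $m^T=0$ and $m^D$ of bounded support.*

The proof is in Appendix C. In the first case, uniqueness makes $\mu$ permutation-invariant when $D$ is symmetric, which is the form in [1, Conjecture 2.1].

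## 7 Relation to prior and concurrent work

**Representation theorems.** Mu, Pomatto, Strack and Tamuz [4] proved the representation for bounded pairs. Haapasalo [2] proved it for $W$-tuples on finite alphabets, building on the large-sample theory of [5]. The versions for general sample spaces are in [1] and [3], and both assume bounded likelihood ratios. The work of [6] on large-sample majorization relaxes the common support while keeping the alphabet finite. The quantum characterization of [7] concerns faithful states in finite dimensions.

The example in [1, Proposition 12.1] is a Banach limit that vanishes on bounded tuples and is positive on some Gaussian tuples. By Corollary 4.2, any extension of it to a divergence on all tuples must be infinite somewhere. Section 5 borrows the use of a generalized limit. The failure there is of a different kind, because $D$ and $D^\circ$ are finite on the same tuples.

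**Unbounded random variables.** The closest precedents for Corollary 6.1 concern monotone additive statistics of one real random variable. When all exponential moments are finite, the representing measure has compact support [8, Theorem 2]. Heavier tails are treated in [9]. The principle that finiteness on a large domain restricts a monotone additive functional comes from these papers.

**Techniques.** Lemma A.2 is a conditional version of [3, Lemma 4]. Lemma A.3 adapts the classical proof that positive linear functionals are automatically continuous [10], with infinite products in place of series. Lemma B.1 uses the tropical convexity idea of writing a point as a coordinatewise maximum of $W$ others [11]. Proposition 4.6 is related to the continuity of closed convex functions on polytopes [12], and to the approximation of convex sets by a compact set plus a cone [13]. The approximation in [13] is in Hausdorff distance, whereas (2) measures an average error.

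## 8 Discussion

### 8.1 Inputs and scope

From the theory of divergences, the proofs use Theorem 3.1 and the fact that the atoms satisfy the axioms. They also use Kakutani's theorem [14]: if $\mu_j$ and $\mu'_j$ are equivalent probability measures and $\prod_j\int\sqrt{d\mu_j\,d\mu'_j}>0$, then $\bigotimes_j\mu_j$ and $\bigotimes_j\mu'_j$ are equivalent. The rest is standard measure theory and convex analysis.

Mutual absolute continuity is assumed throughout. No claim is made about tuples whose components have different null sets.

### 8.2 The exceptional classes

For $W\ge5$, Theorem 4.4 identifies the tuples at which the representation can fail and the size of the failure. It does not list all the divergences that fail. The example of Section 5 is a pointwise limit of mixtures. Whether every finite divergence on a moment class is such a limit is left open.

## 9 Summary

Finiteness on a moment class can replace boundedness in the $W$-way representation exactly when the tropical defect vanishes. This happens on every moment class if and only if $W\le4$.

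| Domain | $W\le4$ | $W\ge5$ |
|---|---|---|
| Bounded tuples | holds [1, 3] | holds [1, 3] |
| Moment class with symmetric tropical measures | holds | holds |
| Moment class with no singular continuous tropical part | holds | holds |
| Arbitrary moment class | holds | can fail; holds exactly where the defect vanishes |

# Appendices

## A Proofs of preliminary results

**Lemma A.1** (Increasing information). *Let $\pi^n$ be the images of $\pi$ under measurable maps whose $\sigma$-fields $\mathcal F_n$ increase and generate the $\sigma$-field of $\mathcal X$. Then $G(\pi^n)\uparrow G(\pi)$ for every atom, and for every mixture, $G$.*

*Proof.* Take $\nu=W^{-1}\sum_k\pi_k$, so that $p\le W\mathbf 1$. The atoms of $\pi^n$ are computed from the densities $\mathbb E_\nu[p\mid\mathcal F_n]$, which converge to $p$ almost everywhere.

Bounded convergence applies to $H_\alpha$ for $\alpha\in\mathcal A_+$. Fatou's lemma applies to $H_\alpha$ for $\alpha\in\mathcal A_-$. It also applies to the relative entropies, whose integrands are at least $-W$. An essential upper bound passes to an almost everywhere limit, which handles the tropical atoms. Thus $\liminf_n\Phi_\xi(\pi^n)\ge\Phi_\xi(\pi)$ for every $\xi$.

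By data processing, the sequence $\Phi_\xi(\pi^n)$ increases and is at most $\Phi_\xi(\pi)$. Monotone convergence extends the result to mixtures. ∎

The lemma applies to the truncations $\pi^{(n)}$. The atoms of a bounded tuple are continuous in $\xi$ on each stratum, so this also shows that $\xi\mapsto\Phi_\xi(\pi)$ is Borel.

*Proof of Lemma 3.2.* Data processing, Theorem 3.1 and Lemma A.1 give $D(\pi)\ge D(\pi^{(n)})=D^\circ(\pi^{(n)})\uparrow D^\circ(\pi)$. ∎

For $0<\eta<1$, let $\rho^\eta$ be the bounded tuple on $\{1,\dots,W\}$ with $\rho^\eta_k(i)=(1-\eta)1_{\{i=k\}}+\eta/W$.

**Lemma A.2** (A bounded second stage). *If the Markov kernels $r_1,\dots,r_W$ satisfy $r_k\ge\eta r_\ell$ for all $k,\ell$, then $\pi\otimes\rho^\eta\succeq(r_1\pi_1,\dots,r_W\pi_W)$.*

*Proof.* Let $\bar r$ be the average of the $r_k$. Send $(x,i)$ to the probability measure $(r_i(\cdot|x)-\eta\bar r(\cdot|x))/(1-\eta)$. Its average over $i\sim\rho^\eta_k$ is $r_k(\cdot|x)$. ∎

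Put $G_0=\sum_{k<\ell}D_{(e_k+e_\ell)/2}$. This mixture is finite on all tuples and has no tropical mass. Given $G_1,G_2,\dots$, write $\bar G_j=G_0+G_1+\dots+G_j$.

**Lemma A.3** (Automatic local boundedness). *Let $D$ be a finite divergence on $\mathcal C=\mathcal C(G_1,G_2,\dots)$. There is $j\ge1$ such that $D(\sigma)\le1$ whenever $\sigma\in\mathcal C$ and $\bar G_j(\sigma)\le2^{-j}$.*

*Proof.* Otherwise, for each $j$ choose $\sigma^j\in\mathcal C$ with $\bar G_j(\sigma^j)\le2^{-j}$ and $D(\sigma^j)>1$. Since $\sum_jG_0(\sigma^j)<\infty$, Kakutani's theorem shows that the infinite product $\sigma=\bigotimes_j\sigma^j$ is a tuple.

By Lemma A.1 and additivity, $G_i(\sigma)=\sum_jG_i(\sigma^j)$. Every term is finite, and the terms with $j\ge i$ are at most $2^{-j}$. Hence $\sigma\in\mathcal C$. But $D(\sigma)\ge\sum_{j\le n}D(\sigma^j)>n$ for every $n$, which contradicts finiteness. ∎

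## B Proofs for Section 4

### B.1 Splitting the likelihood vector

The inequalities in (2) hold only on $\mathcal B$, which is not convex. To use them, each outcome is split into $W$ pieces, one for each simplex $\mathcal B_k$.

**Lemma B.1** (Splitting). *Let $f,g$ be as in (2), and let $\zeta>0$. There are a finite set $J$, vectors $v_j\in\mathbb R^W$, measurable maps $q_j:\mathcal X\to[0,\infty)^W$ and a constant $M$ such that, for almost every $x$:*

1. *$\sum_jq_j(x)=p(x)$;*
2. *if $q_j(x)\ne0$, then $q_j(x)\ge p(x)/M$ and $\langle\beta,\log q_j(x)-v_j\rangle\le g(\beta)+\zeta$ for all $\beta\in\mathcal B$;*
3. *$\langle\beta,v_j\rangle\le h_\pi(\beta)+c_W$ for all $j\in J$ and $\beta\in\mathcal B$.*

*Proof.* Let $K\subset V$ be the compact convex set with support function $f$, and put $R=\max_{b\in K}|b|_\infty$. Define
$$S=\{s\in\mathbb R^W:\langle\beta,s\rangle\le g(\beta)\text{ for all }\beta\in\mathcal B\}.$$
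This set is closed, convex, and invariant under adding multiples of $\mathbf 1$. It contains the set whose support function is $g$, so its own support function equals $g$ on $\mathcal B$.

The set $S$ is also closed under coordinatewise maxima. Indeed, if $\beta\in\mathcal B_k$ and $s_k\ge s'_k$, then $\langle\beta,\max(s,s')\rangle\le\langle\beta,s\rangle$.

*One point for each simplex.* For almost every $x$, the vector $y=\log p(x)$ lies in the support of the law of $\log p$. Then $\langle\beta,y\rangle\le h_\pi(\beta)$ for all $\beta\in V$. Let $N_k=\{u\in\mathbb R^W:u\ge0,\ u_k=0\}$.

The vector $y$ lies in the closure of $K+S+N_k$. If it did not, some $\beta\ne0$ would have $\langle\beta,y\rangle$ greater than the supremum of $\langle\beta,\cdot\rangle$ on that set. Finiteness of the supremum forces $\beta\in V$ and $\beta_\ell\le0$ for $\ell\ne k$. After scaling, $\beta\in\mathcal B_k$, and the supremum is $f(\beta)+g(\beta)\ge h_\pi(\beta)$. This is a contradiction.

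From a fixed countable dense subset of $K\times S\times N_k$, take the first triple $(b,s,u)$ with $|y-b-s-u|_\infty<1/2$. Put $b^k=b$ and $s^k=s-\frac12\mathbf 1\in S$. These are measurable functions of $x$, and
$$b^k+s^k\le y,\qquad(b^k+s^k)_k\ge y_k-1.$$

*Keeping the points near $y$.* Put
$$t^k=\max\big(s^k,\ \max_is^i-2R\mathbf 1\big)\in S,\qquad z^k=b^k+t^k.$$
Since $b^k+s^i-2R\mathbf 1\le b^i+s^i\le y$, one has $z^k\le y$. Also $z^k_k\ge y_k-1$, and for every $i$,
$$z^k_i\ge b^k_i+s^i_i-2R\ge y_i-1-4R.$$

Therefore the vector $c=y-\log\sum_ke^{z^k}$ lies in $[-\log W,1]^W$, and
$$p(x)=\sum_ke^{c+b^k+t^k}.$$
Each summand is at least $p(x)/M$, where $M=We^{1+4R}$.

*Finitely many labels.* Let $\mathcal N$ be a finite $\zeta/2$-net, for the maximum norm, inside the compact set $K+[-\log W,1]^W$. Take $J=\{1,\dots,W\}\times\mathcal N$ and $v_{(k,v)}=v$. Let $q_{(k,v)}(x)$ be the $k$-th summand above if $v$ is the first net point within $\zeta/2$ of $c+b^k$, and zero otherwise.

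Property 1 holds by construction. Property 2 follows from $t^k\in S$ and $|\beta|_1=2$. Property 3 follows from $\langle\beta,v\rangle\le f(\beta)+1+\log W$. ∎

### B.2 The factorization

*Proof of Proposition 4.5.* Choose $f,g$ as in (2) and $\zeta>0$ such that
$$\int(g+\zeta)\,d\tau_G<\delta_{\tau_G}(\pi)+\varepsilon,$$
and apply Lemma B.1. For $j\in J$ put $a_j=\lambda e^{v_j}$, with $\lambda>0$ so small that $\sum_Ja_j\le\frac12\mathbf 1$. Add a label $0$ with $a_0=\mathbf 1-\sum_Ja_j$, and write $J_0=J\sqcup\{0\}$. Since $\log2\le c_W$,
$$\langle\beta,\log a_j\rangle\le h_\pi(\beta)+c_W\qquad(j\in J_0,\ \beta\in\mathcal B).\tag{3}$$

*The main factor.* Fix $n_0$ with $\pi_1(A_{n_0})>0$, and let $\varphi$ be the density of $\pi_1(\cdot\mid A_{n_0})$. On $A_{n_0}$, every ratio $\varphi/p_k$ lies between two positive constants. Choose $\theta_0\in(0,1)$ with $\theta_0\varphi\mathbf 1\le p/2$.

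For $0<\theta\le\theta_0$, let $\gamma^\theta$ be the tuple on $\mathcal X\sqcup J_0$ with density $p-\theta\varphi\mathbf 1$ on $\mathcal X$ and mass $\theta a_j$ at $j$.

The tuple $\gamma^{\theta_0}$ arises from $\pi$ by moving $x$ to $j$ with the vector of probabilities $\theta_0\varphi(x)a_j/p(x)$, and leaving $x$ in place otherwise. These transition probabilities have uniformly bounded ratios across components. Lemma A.2 therefore gives $\pi\otimes\rho^\eta\succeq\gamma^{\theta_0}$ for some $\eta$.

Replacing each label by a draw from $\varphi$ with probability $1-\theta/\theta_0$ shows that $\gamma^{\theta_0}\succeq\gamma^\theta$. So the atoms of all the $\gamma^\theta$ are dominated by the $m_F$-integrable function $\Phi_\xi(\pi)+\Phi_\xi(\rho^\eta)$.

For nontropical $\xi$, $\Phi_\xi(\gamma^\theta)\to\Phi_\xi(\pi)$ as $\theta\to0$. To see this, note that the integrands defining $H_\alpha$ and $D_1$ are unchanged on $\mathcal X\setminus A_{n_0}$. On $A_{n_0}$ they converge pointwise and are bounded by a multiple of $p_1$. The labels contribute $O(\theta)$.

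For the tropical atoms, (3) and $p/2\le p-\theta\varphi\mathbf 1\le p$ give $h_{\gamma^\theta}\le h_\pi+c_W$ on $\mathcal B$. By dominated convergence, $\theta$ can now be fixed so that
$$F(\gamma^\theta)\le F(\pi)+c_W\tau_F(\mathcal B)+\varepsilon.\tag{4}$$

*The tail factor.* Define $\sigma^n$ on $(A_n^c\times J)\sqcup\{*\}$ by the density $q_j(x)/(\theta a_j)$ at $(x,j)$, with the remaining mass at $*$. Let $L$ be the largest coordinate of the vectors $1/(\theta a_j)$.

The mass of $A_n^c\times J$ is at most $L\pi(A_n^c)$, which tends to zero. Each $q_j(x)$ is either zero or positive in all coordinates. Thus $\sigma^n$ is a tuple for large $n$, and its mass at $*$ tends to $\mathbf 1$. Collapsing further points to $*$ gives $\sigma^n\succeq\sigma^{n+1}$.

Fix an integer $N\ge4L$. Then take $n_1\ge n_0$ so large that $\sigma^{n_1}$ is a tuple and
$$w:=\sum_{i=0}^{N-1}\pi(A_{n_1})^i\ge\tfrac N2\mathbf 1.$$
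From $N$ independent samples of $\pi$, keep the first one that lies in $A_{n_1}^c$, and report $*$ if there is none. The kept point has density $wp$ on $A_{n_1}^c$. Move a kept point $x$ to $(x,j)$ with the vector of probabilities
$$\frac{q_j(x)}{\theta a_j\,w\,p(x)},$$
and move it to $*$ otherwise. The result is $\sigma^{n_1}$.

The displayed probabilities sum over $j$ to at most $1/2$, and the nonzero ones are at least $1/(MN)$. Lemma A.2 gives
$$\pi^{\otimes N}\otimes\rho^{\eta'}\succeq\sigma^n\qquad(n\ge n_1)$$
for some $\eta'$. Consequently these $\sigma^n$ lie in every moment class containing $\pi$, and their atoms have a common $m_G$-integrable bound.

Let $\xi$ be nontropical with $\Phi_\xi(\sigma^{n_1})<\infty$. The integrand defining the corresponding $H_\alpha$ or $D_1$ is then integrable on $A_{n_1}^c\times J$, so the contribution of $A_n^c\times J$ tends to zero. The mass at $*$ tends to $\mathbf 1$, so $\Phi_\xi(\sigma^n)\to0$.

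For the tropical atoms, property 2 of Lemma B.1 gives $h_{\sigma^n}\le g+\zeta$ on $\mathcal B$ once the mass at $*$ is at least $e^{-\zeta}\mathbf 1$. Dominated convergence yields
$$\limsup_nG(\sigma^n)\le\int(g+\zeta)\,d\tau_G.$$
Fix $n\ge n_1$ with $G(\sigma^n)\le\delta_{\tau_G}(\pi)+\varepsilon$, and put $\sigma=\sigma^n$.

*The simulation.* Obtain $\gamma$ from $\gamma^\theta$ by replacing each point of $A_n^c$ with a draw from $\varphi$. Then $\gamma$ has mass $\theta a_j$ at $j$, and on $A_n$ it has density
$$p-\big(\theta\mathbf 1-\pi(A_n^c)\big)\varphi.$$
This density lies between $p/2$ and a constant multiple of $p$, so $\gamma$ is bounded. Data processing and (4) give the stated bound on $F(\gamma)$.

Draw independently from $\gamma$ and $\sigma$, and apply these rules.

- If the first draw is $x\in A_n$, output $x$.
- If the first draw is $j$ and the second is $(x,j)$ with the same label, output $x$.
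- Otherwise output a draw from $\varphi$.

The second rule produces the density $\sum_j\theta a_j\cdot q_j/(\theta a_j)=p$ on $A_n^c$. The first draw is a label with probability $\theta$ under every component, so the third rule applies with probabilities $\theta\mathbf 1-\pi(A_n^c)$. The first and third rules together therefore produce the density $p$ on $A_n$. Hence $\gamma\otimes\sigma\succeq\pi$. ∎

### B.3 The exact error

*Proof of Theorem 4.4. Upper bounds.* Let $D$ be a finite divergence on a moment class $\mathcal C$, let $\pi\in\mathcal C$, and let $G$ be a mixture finite at $\pi$. By Lemma 3.2, $D^\circ(\pi)<\infty$.

Apply Proposition 4.5 to $\pi^{\otimes n}$ with $F=D^\circ$. Since $D(\gamma)=D^\circ(\gamma)$ for bounded $\gamma$, this gives $\sigma\in\mathcal C$ with
$$nD(\pi)\le nD^\circ(\pi)+c_W\tau_{D^\circ}(\mathcal B)+\varepsilon+D(\sigma),\qquad G(\sigma)\le n\delta_{\tau_G}(\pi)+\varepsilon.\tag{5}$$

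If $D\le G$, divide by $n$ and let $n\to\infty$ to obtain $D(\pi)-D^\circ(\pi)\le\delta_{\tau_G}(\pi)$. This is one half of (a).

Now suppose that all the defects in (b) vanish. Take $j$ from Lemma A.3, and use (5) with $G=\bar G_j$ and $\varepsilon=2^{-j}$. Then $D(\sigma)\le1$ for every $n$, so $D(\pi)\le D^\circ(\pi)$. Lemma 3.2 gives equality.

*A family of divergences below $G$.* Write $\tau=\tau_G$, and let $\mathcal H$ be the convex cone of $\tau$-integrable gauges. Let $\mathcal V$ be the vector space of functions $u:\mathcal B\to\mathbb R$ with $|u|\le g$ for some $g\in\mathcal H$. Define a sublinear functional on $\mathcal V$ by
$$P(u)=\inf\Big\{\int g\,d\tau:\ g\in\mathcal H,\ u\le g\text{ on }\mathcal B\Big\}.$$

Let $L\le P$ be linear. Suppose $u\le0$ on $\{g<\infty\}$ for some $g\in\mathcal H$. Then $u\le\varepsilon g$ for all $\varepsilon>0$, so $L(u)\le0$.

For $\sigma\in\mathcal C(G)$, let $\hat h_\sigma\in\mathcal V$ equal $h_\sigma$ where that is finite, and $0$ elsewhere. Put $D_L(\sigma)=L(\hat h_\sigma)$. The preceding observation shows that $D_L$ is nonnegative (take $g=0$), monotone (take $g=h_\sigma$) and additive (take $g=h_\sigma+h_{\sigma'}$). Also
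$$D_L(\sigma)\le\int h_\sigma\,d\tau\le G(\sigma).$$

*Attaining the defect.* The functions $u_n=\hat h_\pi-h_{\pi^{(n)}}$ decrease in $n$ on $\mathcal B$. If $g\in\mathcal H$ and $g\ge u_n$, then for every $\varepsilon>0$,
$$h_{\pi^{(n)}}\le h_\pi\le h_{\pi^{(n)}}+(g+\varepsilon h_\pi)\quad\text{on }\mathcal B.$$
Letting $\varepsilon\to0$ in (2) shows that $P(u_n)\ge\delta_\tau(\pi)$.

By Hahn–Banach, choose linear $L_n\le P$ with $L_n(u_n)=P(u_n)$. Since $-P(-u)\le L_n(u)\le P(u)$, the pointwise limit $L$ along a free ultrafilter exists. It is linear and satisfies $L\le P$.

Each $L_n$ is positive, so $L_n(u_m)\ge L_n(u_n)\ge\delta_\tau(\pi)$ for $n\ge m$. Therefore, for every $m$,
$$D_L(\pi)-D_L(\pi^{(m)})=L(u_m)\ge\delta_\tau(\pi).$$
Lemma 3.2 gives $D_L(\pi)-D_L^\circ(\pi)\ge\delta_\tau(\pi)$, which completes (a).

If $\delta_{\tau_j}(\pi)>0$ in (b), carry out this construction for $G=G_1+\dots+G_j$ and restrict $D_L$ to $\mathcal C$. ∎

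### B.4 Vanishing of the defect

*Proof of Proposition 4.6.* Write $h=h_\pi$ and $\Gamma=\Gamma_\pi$. The case $\tau=0$ is immediate, so assume $\tau\ne0$. Integrability shows that $\tau$ is carried by $\Gamma$.

*Case (c).* By invariance, some $\beta\in\mathcal B$ has all its permutations in $\Gamma$. They sum to zero, so the convex cone they generate is their linear span. Subtracting from $\beta$ its image under a suitable transposition gives a nonzero multiple of some $e_k-e_\ell$. By symmetry the span is $V$. Thus $h$ is finite, and (2) allows $f=h$ and $g=0$.

*Counting faces for $W\le4$.* Here $\dim V\le3$. Suppose $\dim\Lambda(q)\ge2$ and $\Lambda(q)\ne\operatorname{span}\Gamma$. Then $\Gamma$ is three-dimensional, $\Lambda(q)$ is a plane, and $q\in\partial\Gamma$. A supporting plane of $\Gamma$ at $q$ contains $\Lambda(q)$, and so equals it.

Each such plane meets the boundary of the convex body $\overline\Gamma\cap\{|v|_2\le1\}$ in a set of positive area. Distinct planes overlap in area zero, and the total area is finite. So there are only countably many such planes.

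*A compact set carrying $\tau$.* Cases (a) and (b) are treated together. In case (a), let $\mathcal L$ be the countable family consisting of $\Gamma\cap(-\Gamma)$ and the subspaces $\Lambda(q)$ of dimension at least two. In case (b), the restriction of $\tau$ to $\partial\Gamma$ is discrete, because $\partial\Gamma$ is a Lebesgue-null cone in $V$.

Repeated use of Lusin's theorem gives disjoint compact sets $Y_m\subset\mathcal B\cap\Gamma$, whose union carries $\tau$, with these properties:

- the restriction of $h$ to $Y_m$ is continuous and varies by at most $1$;
- in case (a), the indicator of every member of $\mathcal L$ restricts to a continuous function on $Y_m$;
- in case (b), $Y_m$ is a single point or lies in the interior of $\Gamma$.

Put $M_m=1+\max_{Y_m}h$. Then $\sum_mM_m\tau(Y_m)<\infty$, so there are positive $r_m\to\infty$ with $\sum_mr_mM_m\tau(Y_m)<\infty$. Define
$$Y'_m=\frac{Y_m}{r_mM_m},\qquad Y=\{0\}\cup\bigcup_mY'_m,\qquad Q=\operatorname{conv}Y\subset\Gamma.$$

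Each ray meets $\mathcal B$ at most once, so the compact sets $Y'_m$ are disjoint. They shrink to $0$, and $h\le1/r_m$ on $Y'_m$. Hence $Y$ and $Q$ are compact, and $h|_Y$ is continuous.

The Minkowski functional $g(\beta)=\inf\{t>0:\beta\in tQ\}$ is a gauge. It satisfies $g\le r_mM_m$ on $Y_m$, so $\int g\,d\tau<\infty$.

*Continuity on the convex hull.* Let $q_n\to q$ in $Q$. Since $h$ is lower semicontinuous, it suffices to prove $\limsup h(q_n)\le h(q)$. Pass to a subsequence realizing the upper limit.

By Carathéodory's theorem, $q_n=\sum_{i=1}^Wz_{n,i}$ with $z_{n,i}=t_{n,i}y_{n,i}$, $t_{n,i}\in[0,1]$ and $y_{n,i}\in Y$. Along a further subsequence, $t_{n,i}\to t_i$ and $y_{n,i}\to y_i$. With $z_i=t_iy_i$, one has $h(z_{n,i})\to h(z_i)$.

Let $I=\{i:z_i\ne0\}$ and $q'_n=\sum_{i\in I}z_{n,i}$. Then $q'_n\to q$, and sublinearity gives $h(q_n)\le h(q'_n)+o(1)$. If $I$ is empty, or if the $z_i$ with $i\in I$ lie on one ray, then
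$$\limsup_nh(q'_n)\le\sum_{i\in I}h(z_i)=h(q).$$

Suppose that they do not lie on one ray. The point $q$ is interior to $\Gamma\cap\Lambda(q)$ relative to $\Lambda(q)$, so the convex function $h|_{\Lambda(q)}$ is continuous at $q$. It is therefore enough to show that $q'_n\in\Lambda(q)$ for large $n$. Each $z_i$ lies in $\Lambda(q)$, because $q\pm z_i\in\Gamma$. For $i\in I$, the point $y_{n,i}$ eventually lies in the same set $Y'_m$ as $y_i$.

In case (a), either $\dim\Lambda(q)\ge2$, or $\Lambda(q)$ is a line containing two oppositely directed vectors of $\Gamma$. In the second situation $\Lambda(q)\subset\Gamma\cap(-\Gamma)$, and the reverse inclusion always holds. So $\Lambda(q)\in\mathcal L$. Continuity of its indicator gives $y_{n,i}\in\Lambda(q)$ for $i\in I$ and large $n$.

In case (b), if some $z_i$ is interior to $\Gamma$, then so is $q$, and $\Lambda(q)=V$. Otherwise all the relevant sets $Y'_m$ are single points, and $y_{n,i}=y_i\in\Lambda(q)$ for $i\in I$ and large $n$.

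This proves that $h|_Q$ is continuous.

*Conclusion.* Let $C$ be the closed convex set with support function $h$, and let $f_n$ be the support function of $C\cap\{|v|_2\le n\}$. These finite gauges are continuous and increase pointwise to $h$.

By Dini's theorem, for each $\varepsilon>0$ there is $n$ with $h\le f_n+\varepsilon$ on $Q$. Homogeneity gives $h\le f_n+\varepsilon g$ on $V$. Hence $\delta_\tau(\pi)\le\varepsilon\int g\,d\tau$, and $\varepsilon$ is arbitrary. ∎

### B.5 The representation

*Proof of Theorem 4.1.* Hypotheses 2 and 3 pass to the finite sums $\tau_j$, and $\int h_\pi\,d\tau_j<\infty$ for $\pi\in\mathcal C$. Under any of the three hypotheses, Proposition 4.6 gives $\delta_{\tau_j}(\pi)=0$ for all $j$. Theorem 4.4(b) then gives $D=D^\circ$ on $\mathcal C$. Uniqueness follows from Theorem 3.1. ∎

*Proof of Corollary 4.2.* Necessity is immediate. If $D$ is symmetric, uniqueness in Theorem 3.1 makes $\tau_{D^\circ}$ permutation-invariant. So under each hypothesis, Theorem 4.1 applies to $\mathcal C(D^\circ)$. If $D$ is finite on that class, then $D=D^\circ$ there. Outside that class, Lemma 3.2 gives $D\ge D^\circ=\infty$. ∎

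## C Proofs for Sections 5 and 6

*Proof of Lemma 5.1.* For a word $u$ of $n-1\ge0$ signs, put $s_u=\sum_{i<n}u_i\kappa^i$ and $r_u=\sum_{i<n}u_i\kappa^{2i}$. Define an affine function on the image of $\Theta$ by
$$\ell_u(\Theta(a,b,z))=\kappa^{-2n}(b-2s_ua+s_u^2-zr_u).$$
Then
$$\ell_u(\beta^z(\omega))=\kappa^{-2n}\big[(s-s_u)^2+z(r-r_u)\big].$$

Suppose $\omega$ begins with $u$. Then $\kappa^{-n}(s-s_u)$ is within $1/19$ of $\omega_n$, and $\kappa^{-2n}(r-r_u)$ is within $1/399$ of $\omega_n$. Hence
$$\big|\ell_u(\beta^z(\omega))-(1+z\omega_n)\big|\le\tfrac{39}{361}+\tfrac1{399}<\tfrac18.\tag{6}$$

Suppose instead that $\omega$ first differs from $u$ at a position $i<n$. Then $|s-s_u|\ge\frac{36}{19}\kappa^i$ and $|r-r_u|\le\frac{800}{399}\kappa^{2i}$, so
$$\ell_u(\beta^z(\omega))\ge\kappa^{2i-2n}\Big[\big(\tfrac{36}{19}\big)^2-\tfrac{800}{399}\Big]>1.\tag{7}$$

The image of $\Theta$ is an affine subspace that misses $0$. So there are $y_u\in\mathbb R^W$ with $\langle\beta,y_u\rangle=1-\ell_u(\beta)$ on that image. Choose scalars $c_u>0$ with
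$$\sum_uc_ue^{y_u}\le(1-e^{-1/8})\mathbf 1.$$
Let $\pi$ have mass $c_ue^{y_u}$ at each word $u$, and the remaining mass at one extra point $*$. Then $\langle\beta,\log p(*)\rangle\le1/8$ on $\mathcal B$. On the part of $\mathcal B$ in the image of $\Theta$, it follows that
$$\sup_u(1-\ell_u)\le h_\pi\le\max\big\{\tfrac18,\ \sup_u(1-\ell_u)\big\}.$$

By (6) and (7), $\ell_u(\beta^{\pm1}(\omega))\ge-1/8$ and $\ell_u(\beta^0(\omega))\ge7/8$ for all $u$ and $\omega$. This gives the two upper bounds.

For the lower bound, let $u$ be the first $n-1$ signs of $\omega$. Both points averaged in $\mu_n(\omega)$ have $z$ opposite to their $n$-th sign. So (6) gives $\ell_u(\mu_n(\omega))\le1/8$. ∎

*Proof of Corollary 6.1. The listed divergences are finite.* The function $\alpha\mapsto\mathsf C_\alpha(\pi)$ is finite, nonnegative and concave on $\mathcal A_+$. For each $\alpha\in\mathcal A_+$, the center $\mathbf 1/W$ is a convex combination of points of $\mathcal A_+$ in which $\alpha$ has weight $1/W$. Hence $\mathsf C_\alpha\le W\mathsf C_{\mathbf 1/W}$, which settles case 1.

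By (1) and Jensen's inequality, every simplex atom is at most $\max_{k\ne\ell}D_1(\pi_k\|\pi_\ell)$. This settles case 2.

For case 3, put $R_j=\sum_{k\ne\ell}D_{e_k+j(e_k-e_\ell)}$. By (1) and the inequalities of Jensen and Hölder, $R_j$ dominates every relative entropy and every $D_\alpha$ with $\alpha_\star\le1+j$.

*There are no others.* The three classes are the moment classes of $G_j=0$, of $G_j=\sum_{k\ne\ell}D_1(\pi_k\|\pi_\ell)$, and of $G_j=R_j$. None of these mixtures has tropical mass. By Theorem 4.1, a finite divergence on any of the classes is a mixture $D=\int\Phi_\xi\,dm$. Take $j$ from Lemma A.3.

Let $\sigma$ run $\rho^\eta$ with probability $\varepsilon$, and report a blank otherwise. Then $H_\alpha(\sigma)=1-\varepsilon+\varepsilon H_\alpha(\rho^\eta)$. The relative entropies of $\sigma$ are $\varepsilon$ times those of $\rho^\eta$, and its tropical atoms equal those of $\rho^\eta$. In particular, $G_0(\sigma)\le-W(W-1)\log(1-\varepsilon)$. As $\eta\to0$:

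- $H_\alpha(\rho^\eta)\to0$ for $\alpha\in\mathcal A_+\setminus E$;
- $H_\alpha(\rho^\eta)\sim(W/\eta)^{\alpha_\star-1}$ for $\alpha\in\mathcal A_-\setminus E$;
- each relative entropy and each tropical atom of $\rho^\eta$ is asymptotic to $\log(1/\eta)$.

Take $\varepsilon$ to be a small constant in case 1, $\varepsilon=(\log\eta)^{-2}$ in case 2, and $\varepsilon=\eta^{j+1}$ in case 3. In each case $\bar G_j(\sigma)\le2^{-j}$ for small $\eta$, so $D(\sigma)\le1$. Fatou's lemma gives
$$\int\liminf_{\eta\to0}\Phi_\xi(\sigma)\,dm(\xi)\le1.$$

In case 1, the integrand is infinite off $\mathcal A_+\setminus E$ and equals $-\log(1-\varepsilon)/(1-\alpha_\star)$ on it. So $d\mu=dm/(1-\alpha_\star)$ is a finite measure on $\mathcal A_+\setminus E$, and $D=\int\mathsf C_\alpha\,d\mu$.

In case 2, the integrand is infinite at every cone and tropical atom. In case 3, it is infinite at every tropical atom and whenever $\alpha_\star>j+2$. The measure $m$ therefore vanishes on those sets. ∎
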